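# Almost Sure Convergence of a Growing Number of Extreme Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n^{(j)}$ be the $j$th largest of $n$ i.i.d. observations with continuous distribution $F$, normalized as $n(1-F(M_n^{(j)}))$. We determine how many of these order statistics can enter the almost sure limit theorem jointly, uniformly in all levels. Let the positive weights $(d_n)$ have partial sums $D_N\to\infty$, put $L_N=D_N/\max_{n\le N}nd_n$, and assume $L_N/\log\log D_N\to\infty$. For nondecreasing $k_N$, the theorem holds for the $k_N$ largest order statistics if $\log k_N=o(L_N)$. Under a regularity condition on the weights this is also necessary, and the error tends to one in probability when $\log k_N/L_N\to\infty$. Under the same conditions we characterize all increasing sequences of finite sets of ranks for which the theorem holds. The criterion involves a covering number of the logarithms of the ranks at scale $1/\log L_N$. Linear normalizations are covered under a second order condition on $F$.

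**AMS Classification.** Primary 60F15; Secondary 60G70, 62G30.

**Keywords**: Almost sure convergence; Order statistics; Growing dimension; Hypercontractivity.

## 1 Introduction

Almost sure (a.s.) limit theorems, which go back to Brosamler (1988) and Schatte (1988), recover a limit distribution from a single sample path. Let $\{X_n,n\ge1\}$ be i.i.d. with continuous distribution $F$, and let $M_n^{(j)}$ be the $j$th largest of $X_1,\dots,X_n$. Suppose that

$$P\big(M_n^{(1)}\le a_nx+b_n\big)\to G(x) \tag{1.1}$$

for some $a_n>0$, $b_n\in\mathbb R$ and a nondegenerate $G$. Fahrner and Stadtmüller (1998) and Cheng et al. (1998) showed that the logarithmic averages of $\mathbb I\{M_n^{(1)}\le a_nx+b_n\}$ converge a.s. to $G(x)$. Berkes and Csáki (2001) and Hörmann (2006, 2007) found that the weights $1/n$ in such theorems can be replaced by much larger weights $d_n$, which give stronger statements. With $D_N=\sum_{n\le N}d_n$, Peng et al. (2009) proved that, for fixed $k$ and $x_1>\dots>x_k$,

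$$\frac1{D_N}\sum_{n=k}^Nd_n\mathbb I\{M_n^{(j)}\le a_nx_j+b_n,\ 1\le j\le k\}\to H(x_1,\dots,x_k),\quad a.s., \tag{1.2}$$

where $H$ is the joint limit distribution. They assumed Hörmann's conditions: for some $0<\alpha<1$ and $\rho>0$,

$$\liminf_{n\to\infty} nd_n>0,\qquad n^\alpha d_n\text{ is eventually nonincreasing},\qquad nd_n=O\big(D_n/(\log D_n)^\rho\big). \tag{1.3}$$

Li and Tan (2023) added the partial sum to (1.2), for fixed $k$ and logarithmic weights. Stadtmüller (2002) and Peng and Qi (2003) treated a single order statistic of growing rank.

All these results concern a fixed number of order statistics. Weak convergence goes much further. For uniform samples, the joint law of the $k$ largest observations is close to its limiting form whenever $k=o(n)$; see Reiss (1989, Chapter 5). In this paper we find the corresponding range for the a.s. theorem. We know of no earlier result of this kind.

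Put $V_n^{(j)}=n(1-F(M_n^{(j)}))$ for $j\le n$, and put $M_n^{(j)}=-\infty$, $V_n^{(j)}=\infty$ for $j>n$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. For a finite nonempty set of ranks $J\subset\mathbb N$, define

$$H_J(\tau)=P(\Gamma_j\ge\tau_j,\ j\in J),$$

$$\Delta_N(J)=\sup_{\tau\in[0,\infty)^J}\left|\frac1{D_N}\sum_{n=1}^Nd_n\mathbb I\{V_n^{(j)}\ge\tau_j,\ j\in J\}-H_J(\tau)\right|.$$

We write $\Delta_N(k)$ when $J=\{1,\dots,k\}$. The law of $\Delta_N(J)$ does not depend on $F$, and $\Delta_N(J)$ increases with $J$.

The positive weights enter through their effective logarithmic length

$$L_N=\frac{D_N}{\max_{n\le N}nd_n}.$$

For convergence we assume only

$$D_N\to\infty\quad\text{and}\quad L_N/\log\log D_N\to\infty. \tag{1.4}$$

This follows from (1.3), which gives $L_N\ge c(\log D_N)^\rho$ for large $N$. For the converse statements we also assume that, for some constant $K$,

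$$D_n/(nd_n)\le KL_N\quad\text{for all }n\le N. \tag{1.5}$$

Condition (1.5) holds if $nd_n$ and $D_n/(nd_n)$ are within constant factors of nondecreasing sequences. Both (1.4) and (1.5) hold in the following cases, where the formulas are meant for large $n$:

(a) $d_n=(\log n)^{\kappa-1}/n$ with $\kappa\ge1$, where $L_N\sim\kappa^{-1}\log N$;

(b) $D_n=\exp((\log n)^\kappa)$ with $0<\kappa<1$, where $L_N\sim\kappa^{-1}(\log N)^{1-\kappa}$;

(c) $D_n=\exp(\log n/(\log\log n)^\kappa)$ with $\kappa>1$, where $L_N\sim(\log\log N)^\kappa$.

## 2 Main Results

The first theorem gives the exact trade-off between the size of the weights and the number of order statistics. Condition (1.1) is needed only in Corollary 2. All proofs are in Section 3.

**Theorem 1.** *Assume (1.4), and let $(k_N)$ be a nondecreasing sequence of positive integers.*

*(i) If $\log k_N=o(L_N)$, then $\Delta_N(k_N)\to0$ a.s.*

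*(ii) If (1.5) holds and $\Delta_N(k_N)\to0$ in probability, then $\log k_N=o(L_N)$.*

*(iii) If (1.5) holds and $\log k_N/L_N\to\infty$, then $\Delta_N(k_N)\to1$ in probability.*

For logarithmic averages the exact range is therefore $k_N=N^{o(1)}$. In that case necessity is immediate, since the sample sizes $n<k_N$ must have negligible weight. In example (b) the exact range is $\log k_N=o((\log N)^{1-\kappa})$. There the a.s. theorem fails long before the weak limit theorem does.

Theorem 1 is a special case of a criterion for arbitrary ranks. For $L>1$ let

$$m(J,L)=\#\{\lfloor\log L\cdot\log j\rfloor:\ j\in J\}.$$

Up to a factor two, this is the number of intervals of length $1/\log L$ needed to cover $\{\log j:j\in J\}$.

**Theorem 2.** *Assume (1.4). Let $J_1\subset J_2\subset\cdots$ be finite nonempty sets of ranks, and put $k_N=\max J_N$ and $m_N=m(J_N,L_N)$.*

*(i) We have $\Delta_N(J_N)\to0$ a.s. if*

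$$D_{k_N}=o(D_N)\quad\text{and}\quad m_N=o(L_N\log L_N). \tag{2.1}$$

*(ii) If (1.5) holds and $\Delta_N(J_N)\to0$ in probability, then (2.1) holds.*

*(iii) If (1.5) holds and $m_N/(L_N\log L_N)\to\infty$, then $\Delta_N(J_N)\to1$ in probability.*

For lacunary ranks the criterion becomes a bound on their number.

**Corollary 1.** *Assume (1.4), (1.5) and $L_N\log L_N=o(\log N)$, as in examples (b) and (c). Let $J_N=\{2,4,\dots,2^{s_N}\}$ with $s_N$ nondecreasing. Then $\Delta_N(J_N)\to0$ a.s. if and only if $s_N=o(L_N\log L_N)$.*

We now return to linear levels. Under (1.1), put $\tau(x)=-\log G(x)$ and $\tau^{(n)}(x)=n(1-F(a_nx+b_n))$, and let

$$\Delta_N^*(J)=\sup_{x\in\mathbb R^J}\left|\frac1{D_N}\sum_{n=1}^Nd_n\mathbb I\{M_n^{(j)}\le a_nx_j+b_n,\ j\in J\}-H_J\big((\tau(x_j))_{j\in J}\big)\right|.$$

**Corollary 2.** *Assume (1.1) and (1.4).*

*(i) Let $J_N$ and $k_N$ be as in Theorem 2. Suppose that, for every $\varepsilon\in(0,1)$, the indices $n\le N$ which violate*

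$$\sup_{x:\ \varepsilon\le\tau(x)\le k_N/\varepsilon}\left|\log\frac{\tau^{(n)}(x)}{\tau(x)}\right|\le\frac{\varepsilon}{\sqrt{k_N}} \tag{2.2}$$

*have total weight $o(D_N)$. Then parts (i) and (ii) of Theorem 2 hold for $\Delta_N^*$.*

*(ii) Suppose that, for some $C,\delta>0$, we have $|\log(\tau^{(n)}(x)/\tau(x))|\le C(\tau(x)/n)^\delta$ whenever $0<\tau(x)\le n/C$. Then parts (i) and (ii) of Theorem 1 hold for $\Delta_N^*$.*

For a fixed set of ranks the hypothesis of (i) follows from (1.1), so (1.2) is included. The hypothesis of (ii) holds, with the usual constants, for the Pareto, exponential, uniform, Cauchy and extreme value distributions.

The factor $\log L_N$ in (2.1) is the main difficulty. For a fixed event, the weighted average behaves like a mean of about $L_N$ independent terms. For independent uniform points in a cube, uniform convergence over orthants requires the dimension to be of smaller order than the number of points; compare Heinrich et al. (2001). This would suggest the condition $m_N=o(L_N)$.

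The extra factor arises because, in an orthant whose probability is not small, most constraints are violated only rarely. The event that all these constraints hold decorrelates within logarithmic time of order $1/\log L_N$. We turn this into an exponential inequality of speed $L_N\log L_N$, and match it with a bracketing bound that is linear in $m_N$.

## 3 Proofs

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The number $L$ is large, and $\ell=\log L$. How large $L$ must be may depend on fixed parameters such as $\varepsilon$, but never on $J$ or on the levels. Let $\varphi$ be the standard normal density and $\Psi(x)=\int_x^\infty\varphi$. We shall use

$$x\le\varphi(x)/\Psi(x)\le1+\max(x,0). \tag{3.1}$$

We embed the sample in a planar Poisson process, in the manner of Pickands (1971). Let $T_1<T_2<\cdots$ be unit rate Poisson arrival times, independent of $(X_i)$. The points $(T_i,1-F(X_i))$, together with an independent unit rate Poisson process on $(0,\infty)\times(1,\infty)$, form a unit rate Poisson process $\Pi$ on $(0,\infty)^2$. For $t\in\mathbb R$ let

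$$\xi_t=\{e^ty:\ (s,y)\in\Pi,\ s\le e^t\},$$

with points $\Gamma_1(t)<\Gamma_2(t)<\cdots$. Each $\xi_t$ is a unit rate Poisson process. For $t>0$, $\xi_{s+t}$ is the union of $e^t\xi_s$ and a Poisson process of rate $1-e^{-t}$ independent of the past. Thus $(\xi_t)$ is a stationary Markov process. We denote its transition operators by $Q_t$, and write $\xi=\xi_0$, $\Gamma_j=\Gamma_j(0)$.

We use the orthogonal decomposition of the square integrable functions of $\xi$ into multiple Wiener–Itô integrals $I_n$; see Last and Penrose (2017, Chapters 12 and 18). Let $\mathcal H_r$ be the sum of the chaoses of orders $0,\dots,r$. It is the $L^2$ closure of the polynomials of degree at most $r$ in the numbers of points in bounded intervals.

For bounded $v$ with bounded support, put

$$\mathcal E(v)=e^{-\int v}\prod_{x\in\xi}(1+v(x))=\sum_{n\ge0}I_n(v^{\otimes n})/n!.$$

The description of $\xi_{s+t}$ gives $Q_t\mathcal E(v)=\mathcal E(v(e^t\,\cdot))$. Hence $Q_t$ maps the $n$th chaos into itself, with norm $e^{-nt/2}$.

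Call a finitely supported measure $w$ on $\mathbb R$ *$L$-spread* if $w(\mathbb R)\le1$ and $w(I)\le2|I|/L$ for every interval $I$ of length $|I|\ge1/L$. For an event $A$ determined by $\xi$, set

$$\mathcal D(A)=\int\big(\mathbb I_A(\xi_t)-P(A)\big)\,w(dt).$$

Our first lemma is an exponential inequality whose speed grows with $r$. For $r=0$ it is a Hoeffding inequality for Markov chains, and its proof adapts the operator method of León and Perron (2004) and Fan et al. (2021).

**Lemma 1.** *Let $w$ be $L$-spread and $0\le r\le L$. Suppose that $|f|\le1$ and $|\mathbb E(fa^2)|\le\zeta\,\mathbb Ea^2$ for all $a\in\mathcal H_r$. Then, for $0<\varepsilon\le1$,*

$$P\left(\left|\int f(\xi_t)\,w(dt)\right|>\zeta+\varepsilon\right)\le2\exp\big(-\varepsilon^2(r+1)L/128\big).$$

*In particular, $P(|\mathcal D(A)|>\varepsilon)\le2\exp(-\varepsilon^2L/128)$ for every $A$.*

**Proof.** Let $S$ act as the identity on $\mathcal H_r$ and as multiplication by $2^{-1/2}$ on $\mathcal H_r^\perp$. Put $h=2/(r+1)$. For $t\ge h$ the norm of $Q_t$ on $\mathcal H_r^\perp$ is at most $1/2$, so $Q_t=SR_tS$ with $\|R_t\|\le1$. Since $S1=1$, for times $t_1<t_2<\cdots$ with gaps at least $h$ the Markov property gives

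$$\mathbb E\exp\Big(\sum_i\theta_if(\xi_{t_i})\Big)\le\prod_i\|Se^{\theta_if}S\|.$$

The operators on the right are positive and self-adjoint. Let $\|\psi\|_2=1$, and write $S\psi=a+b$ with $a\in\mathcal H_r$ and $b\perp\mathcal H_r$. Then $\|a\|_2^2+2\|b\|_2^2=1$. For $|\theta|\le1$ we have $e^{\theta f}\le1+\theta f+\theta^2$, so

$$\mathbb E\,e^{\theta f}(a+b)^2\le1-\|b\|_2^2+\theta^2+|\theta|(\zeta+3\|b\|_2)\le1+|\theta|\zeta+4\theta^2.$$

Thus $\|Se^{\theta f}S\|\le\exp(|\theta|\zeta+4\theta^2)$.

Partition $\mathbb R$ into consecutive intervals of length $h$. Their masses $w_i$ are at most $\beta=2h/L$. Separate the even and odd intervals by the Cauchy–Schwarz inequality. Then apply Jensen's inequality, drawing $t_i$ from the normalized restriction of $w$ to the $i$th interval, and use the above with $\theta_i=2\theta w_i$. For $|\theta|\le1/(2\beta)$ this gives

$$\mathbb E\exp\Big(\theta\int f(\xi_t)\,w(dt)\Big)\le\exp(|\theta|\zeta+8\beta\theta^2).$$

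Markov's inequality with $\theta=\pm\varepsilon/(16\beta)$ proves the first assertion. The second is the case $r=\zeta=0$. □

To verify the hypothesis of Lemma 1 we need a hypercontractive inequality for Poisson variables with large means. The passage from one variable to many is the classical argument of Bonami (1970).

**Lemma 2.** *Let $\psi$ be a polynomial of degree at most $q$ in finitely many independent Poisson variables whose means are at least $q$. Then $\|\psi\|_4\le e^{4q}\|\psi\|_2$ and $\|\psi\|_2\le e^{8q}\|\psi\|_1$.*

**Proof.** Let $\chi$ be Poisson with mean $\mu\ge q$. Its orthonormal polynomials $c_n$ are given by

$$(1+z)^\chi e^{-\mu z}=\sum_{n\ge0}c_n(\chi)(\mu^n/n!)^{1/2}z^n.$$

For complex $|z|\le1$, the fourth absolute moment of the left side is

$$\exp\big(\mu(|1+z|^4-1-4\operatorname{Re}z)\big)\le\exp(11\mu|z|^2).$$

Cauchy's formula on the circle $|z|=\sqrt{n/\mu}$ gives $\|c_n\|_4\le(n!/n^n)^{1/2}e^{11n/4}\le e^{3n}$ for $1\le n\le q$.

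Let $Y=\sum_{n=1}^qe^{-4n}g_nc_n$ and $s^2=\sum_{n=1}^qg_n^2$. Then $\mathbb EY=0$ and $\|Y\|_4\le\sum_n e^{-n}|g_n|\le s/2$. Therefore

$$\mathbb E(g_0+Y)^4\le g_0^4+8g_0^2\,\mathbb EY^2+3\,\mathbb EY^4\le(g_0^2+s^2)^2.$$

So the map $c_n\mapsto e^{-4n}c_n$, $0\le n\le q$, is a contraction from $L^2$ to $L^4$. By Minkowski's integral inequality, so is a tensor product of such maps. This proves the first inequality. The second follows from $\|\psi\|_2\le\|\psi\|_1^{1/3}\|\psi\|_4^{2/3}$. □

The next lemma applies this to the event that none of many rare events occurs. The use of hypercontractivity to bound the low degree part of a rare event comes from Kahn et al. (1988) and Benjamini et al. (1999).

**Lemma 3.** *Consider finitely many disjoint bounded intervals, each of length at least $2r$, divided into disjoint families. Let the event $B_i$ be determined by the numbers of points in the intervals of the $i$th family, and put $p_i=P(B_i)$ and $A=\bigcap_iB_i^c$. Let $A'$ be determined by the points outside all the intervals. Then $f=\mathbb I_{A'}(\mathbb I_A-P(A))$ satisfies the hypothesis of Lemma 1 with*

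$$\zeta=e^{16r}\Big\{\exp\Big(e^{16r}\sum_ip_i^{3/2}\Big)-1\Big\}^{1/2}.$$

**Proof.** It suffices to take for $a$ a polynomial of degree at most $r$ in interval counts. Let $\psi$ be the conditional expectation of $\mathbb I_{A'}a^2$ given the counts in the intervals of the lemma. The points outside are independent of these counts. The counts in subintervals are conditionally multinomial, and a multinomial moment of order $q$ is a polynomial of degree at most $q$ in the total. Hence $\psi$ is a polynomial of degree at most $2r$ in the given counts. By Lemma 2,

$$\|\psi\|_2\le e^{16r}\|\psi\|_1\le e^{16r}\mathbb Ea^2.$$

Let $\pi_i$ be the orthogonal projection onto the polynomials of degree at most $2r$ in the counts of the $i$th family, and let $\pi=\bigotimes_i\pi_i$. Since $\pi\psi=\psi$,

$$|\mathbb E(fa^2)|=|\mathbb E\,(\mathbb I_A-P(A))\psi|\le\{\operatorname{Var}(\pi\mathbb I_A)\}^{1/2}\|\psi\|_2.$$

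Hölder's inequality and Lemma 2 give $\|\pi_i\mathbb I_{B_i}\|_2^2\le p_i^{3/4}e^{8r}\|\pi_i\mathbb I_{B_i}\|_2$. Thus $v_i=\operatorname{Var}(\pi_i\mathbb I_{B_i})\le e^{16r}p_i^{3/2}$. By independence,

$$\operatorname{Var}(\pi\mathbb I_A)=\prod_i\big((1-p_i)^2+v_i\big)-\prod_i(1-p_i)^2\le\exp\Big(\sum_iv_i\Big)-1.\qquad\square$$

In Lemmas 4–7, $J$ is a finite set of ranks with $m=m(J,L)\le L^2$. Its *cells* are the $m$ subsets on which $\lfloor\ell\log j\rfloor$ is constant. Let $j^*$ be the least rank in the cell of $j$, so that $0\le j-j^*\le2j^*/\ell$. Put

$$Z_j=(j-\Gamma_j)/\sqrt{j^*}.$$

The events $\{\Gamma_j\ge\tau_j,\ j\in J\}$ have the form $\{Z_j\le g_j,\ j\in J\}$.

Let $\lambda=\lceil L\rceil$ and $\Lambda=\lambda^{24}$. For $b\ge0$, *block* $b$ consists of the cells with $\Lambda^b\le j^*<\Lambda^{b+1}$. It has at most $25\ell^2$ cells. Put $z_0=z_1=0$ and $z_b=3\Lambda^{b-1}$ for $b\ge2$.

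For $j$ in block $b$, take the $(j-z_b)$th point of $\xi$ to the right of $z_b$, and replace it by $z_{b+2}$ if it exceeds $z_{b+2}$. Round the result up to a multiple of $\lambda$ if $b\ge1$, and to a multiple of $1/\Lambda$ if $b=0$. Call the outcome $\Gamma_j'$ and put

$$Y_j=(j-\Gamma_j')/\sqrt{j^*}.$$

Each $Y_j$ takes finitely many values and depends only on the points in the *region* $(z_b,z_{b+2}]$ of its block. Nonadjacent blocks have disjoint regions. For $b\ge1$, $Y_j$ depends only on the counts in the intervals $((i-1)\lambda,i\lambda]$ of that region. The next lemma shows that this localization costs very little.

**Lemma 4.** *The event $\Xi=\{\max_{j\in J}|Y_j-Z_j|>L^{-5}\}$ has probability at most $L^{-5}$.*

**Proof.** Let $b\ge1$, $y=\Lambda^b$ and $q=\lceil L^{-6}\sqrt y\rceil\ge y^{1/4}$. The ranks of block $b$ lie in $[y,2\Lambda y]$. Before truncation and rounding, the selected point is $\Gamma_{j+\kappa}$, where $\kappa=\xi((0,z_b])-z_b$. The inequalities of Chebyshev and Chernoff give

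$$P(|\kappa|>q)\le3L^{-12},\qquad P(\Gamma_{2\Lambda y}+2q>3\Lambda y)\le C/\Lambda,$$

$$P\Big(\max_{i\le2\Lambda y}(\Gamma_{i+q}-\Gamma_i)>2q\Big)\le2y^2e^{-q/4}\le L^{-12}.$$

Outside these events there is no truncation, and $|Y_j-Z_j|\le(2q+\lambda)/\sqrt y\le L^{-5}$ throughout the block. In block $0$, truncation has probability at most $C/\Lambda$, and the rounding error is at most $1/\Lambda$. There are at most $L^2$ nonempty blocks. □

For a cell $\sigma$ and a real vector $g$, write

$$B_\sigma(g)=\{Y_j>g_j\text{ for some }j\in\sigma\},\qquad u_\sigma(g)=\min_{j\in\sigma}g_j.$$

On $\sigma$ we decompose $Z_j=S+W_j/\sqrt\ell$, where $S=Z_{j^*}$ is independent of $(W_j)$. The density of $S$ is at most $1$. The $W_j$ are values of a centered exponential random walk with total variance at most $2$. Doob's inequality therefore gives $\mathbb E\overline W^4\le C$ for $\overline W=\max_{j\in\sigma}|W_j|$.

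Outside block $0$ we have $j^*\ge L^{24}$, and the steps of the walk have scale $\sqrt{\ell/j^*}=o(1)$. The Berry–Esseen theorem and Doob's inequality then give

$$\sup_x|P(S>x)-\Psi(x)|\le CL^{-12},\qquad\mathbb Ee^{40\overline W}\le C. \tag{3.2}$$

The probability of $B_\sigma(g)$ is governed by the lowest level in the cell.

**Lemma 5.** *Let $\sigma$ lie outside block $0$, and let $u=u_\sigma(g)$. If $0\le u\le4\sqrt\ell$, then*

$$c\Psi(u)-2L^{-5}\le P(B_\sigma(g))\le C\Psi(u)+2L^{-5}.$$

*Moreover, $P(B_\sigma(g))>2L^{-1/9}$ if $u<\sqrt\ell/3$, and $P(B_\sigma(g))<L^{-4}$ if $u>4\sqrt\ell$.*

**Proof.** Put $x=\overline W+1$. Outside $\Xi$,

$$\{S>u+x/\sqrt\ell\}\subset B_\sigma(g)\subset\{S>u-x/\sqrt\ell\}.$$

By (3.1), $\Psi(u-x/\sqrt\ell)\le e^{5x}\Psi(u)$ and $\Psi(u+x/\sqrt\ell)\ge e^{-5x-x^2}\Psi(u)$. Condition on $(W_j)$ and use (3.2) and Lemma 4. For the last two assertions, shift all $g_j$ by a constant so that $u$ becomes $\sqrt\ell/3$ or $4\sqrt\ell$. □

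For rare events in distinct cells, the union bound is sharp up to a constant. The proof is a double sum estimate of the kind used by Pickands (1969).

**Lemma 6.** *Let $\mathcal U$ be a set of at most $\ell^3$ cells outside block $0$, and suppose that $P(B_\sigma(g))\le L^{-1/9}$ for all $\sigma\in\mathcal U$. Then*

$$\sum_{\sigma\in\mathcal U}P(B_\sigma(g))\le C\,P\Big(\bigcup_{\sigma\in\mathcal U}B_\sigma(g)\Big)+|\mathcal U|L^{-4}.$$

**Proof.** Discard the cells with $P(B_\sigma(g))<L^{-4}$, and suppose that some remain. For these, $\sqrt\ell/3\le u_\sigma(g)\le4\sqrt\ell$. Let $j_\sigma$ attain the minimum $u_\sigma(g)$, and put

$$x_\sigma=u_\sigma(g)+L^{-5},\qquad S_\sigma=(j_\sigma-\Gamma_{j_\sigma})/\sqrt{j_\sigma},\qquad B'_\sigma=\{S_\sigma>x_\sigma\}.$$

Then $B'_\sigma\subset B_\sigma(g)\cup\Xi$. By Lemma 5 and the Berry–Esseen theorem, $P(B'_\sigma)$, $\Psi(x_\sigma)$ and $P(B_\sigma(g))$ are within constant factors of each other.

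For two cells let $s=|\log(j_\sigma/j_{\sigma'})|$ and $x=\min(x_\sigma,x_{\sigma'})$. The variable $S_\sigma+S_{\sigma'}$ has variance $2+2e^{-s/2}$. It is a linear combination of independent centered exponential variables with coefficients at most $2L^{-12}$ in absolute value. Since $\Psi(x)e^{x^2/2}$ is decreasing, the Berry–Esseen theorem yields

$$\begin{aligned}P(B'_\sigma\cap B'_{\sigma'})&\le P(S_\sigma+S_{\sigma'}>2x)\le\Psi(x)\exp\big(-\tfrac12x^2\tanh(s/4)\big)+CL^{-12}\\&\le\big(\Psi(x_\sigma)+\Psi(x_{\sigma'})\big)e^{-\ell\min(s,1)/90}+CL^{-12}.\end{aligned}$$

If the indices of the two cells differ by $i$, then $\ell s\ge i-1$. For fixed $\sigma$, the exponential factors therefore sum to at most $C+\ell^3L^{-1/90}\le C$.

Thus $\Sigma=\sum_\sigma\mathbb I_{B'_\sigma}$ satisfies $\mathbb E\Sigma^2\le C\,\mathbb E\Sigma$, and so $P(\Sigma>0)\ge c\,\mathbb E\Sigma$. As $\mathbb E\Sigma\ge cL^{-4}$, the probability of $\Xi$ can be absorbed. □

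A *bracket* for $\sigma$ is a pair of events $B^-\subset B^+$ determined by $(Y_j)_{j\in\sigma}$. Its size is $P(B^+\setminus B^-)$, and it covers every event lying between $B^-$ and $B^+$. The essential point of the next lemma is that the number of brackets in (ii) does not depend on $L$.

**Lemma 7.** *(i) For any cell $\sigma$ and $1/L\le\gamma\le1$, the events $B_\sigma(g)$ are covered by at most $\exp(C\gamma^{-5})$ brackets of size at most $\gamma$.*

*(ii) For each fixed $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property for large $L$. If $\sigma$ lies outside block $0$ and $L^{-3}\le p\le2L^{-1/9}$, then the events $B_\sigma(g)$ of probability at most $p$ are covered by at most $C_\gamma$ brackets of size at most $\gamma p$.*

**Proof.** Write $u=u_\sigma(g)$, $v_j=\sqrt\ell(g_j-u)\ge0$ and $\Phi_g=\max_j(W_j-v_j)$. Then $|\Phi_g|\le\overline W$ and

$$\max_{j\in\sigma}(Z_j-g_j)=S-u+\Phi_g/\sqrt\ell.$$

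Let $\nu$ be a positive integer. Cut $\sigma$ into at most $\nu$ consecutive pieces, each of diameter at most $1/\nu$ times that of $\sigma$. Let $\omega$ be the largest oscillation of $(W_j)$ on a piece. Doob's inequality on each piece gives $\mathbb E\omega^4\le C/\nu$.

The *shape* of $g$ is the list, over the pieces, of the integers $\lfloor\nu\min(\nu,\min_{j\in\text{piece}}v_j)\rfloor$. There are at most $(\nu^2+1)^\nu$ shapes. If $g$ and $g'$ have the same shape, then

$$|\Phi_g-\Phi_{g'}|\le\varrho:=\omega+1/\nu+2\overline W\,\mathbb I\{2\overline W\ge\nu\}.$$

Indeed, if $2\overline W<\nu$, then $\Phi_g$ is attained at some $j$ with $v_j<\nu$, and the piece of $j$ contains a rank $j'$ with $v'_{j'}\le v_j+1/\nu$. Note that $\|\varrho\|_2\le C\nu^{-1/4}$ and $\varrho\le4\overline W+1$.

Take a class of vectors with a common shape and with $u$ in an interval of length $\delta$. Let $B^+$ and $B^-$ be the union and the intersection of their events $B_\sigma(g)$, and fix one member $g$ of the class. On $B^+\setminus B^-$, outside $\Xi$,

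$$|S-u+\Phi_g/\sqrt\ell|\le\delta+\varrho/\sqrt\ell+L^{-5}. \tag{3.3}$$

(i) As $S$ has density at most $1$, this bracket has size at most $2\delta+C\nu^{-1/4}+3L^{-5}$. Take $\delta=\gamma/8$ and $\nu=\lceil C\gamma^{-4}\rceil$, and use these classes for $|u|\le C/\gamma$. By Markov's inequality, $P(\max_j|Y_j|>C/\gamma)\le\gamma$. So the vectors with $u>C/\gamma$ need only one more bracket, and so do those with $u<-C/\gamma$.

(ii) Define $u_1\le4\sqrt\ell$ by $\Psi(u_1)=c\gamma p$, with $c$ small. By Lemma 5, the bracket $\emptyset\subset\{\max_jY_j>u_1\}$ has size at most $\gamma p$. It covers all $g$ with $u\ge u_1$.

The remaining vectors with $P(B_\sigma(g))\le p$ have $u\ge\sqrt\ell/3$ and $\Psi(u)\le Cp$. By (3.1), they satisfy $0<u_1-u\le3\log(C/\gamma)/\sqrt\ell$. With $\delta=1/(\nu\sqrt\ell)$, the number of classes needed for them is bounded in terms of $\nu$ and $\gamma$.

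Given $(W_j)$, inequality (3.3) confines $S$ to an interval of length at most $2(\varrho+2/\nu)/\sqrt\ell$, lying to the right of $u-(5\overline W+3)/\sqrt\ell$. On this interval,

$$\varphi\le\varphi(u)e^{20\overline W+12}\le C\sqrt\ell\,p\,e^{20\overline W}.$$

By (3.2) and the Cauchy–Schwarz inequality, the bracket has size at most $Cp\nu^{-1/4}+2L^{-5}$. This is at most $\gamma p$ for a suitable $\nu=\nu(\gamma)$. □

We can now prove the uniform estimate for the Poisson process.

**Lemma 8.** *For each $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property for large $L$. If $m(J,L)\le\delta L\ell$ and $w$ is $L$-spread, then*

$$P\Big(\sup_\tau\big|\mathcal D(\{\Gamma_j\ge\tau_j,\ j\in J\})\big|>\varepsilon\Big)\le e^{-\delta L}.$$

**Proof.** It suffices to obtain the bound $14\varepsilon$ in place of $\varepsilon$. We use the fact that $A^-\subset A\subset A^+$ implies

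$$|\mathcal D(A)|\le\max_\pm|\mathcal D(A^\pm)|+P(A^+\setminus A^-). \tag{3.4}$$

Let $A(g)=\{Y_j\le g_j,\ j\in J\}$, and let $q_b$ be the probability that some constraint in block $b$ is violated. A constraint can be removed by making $g_j$ large. Put $K_0=2\log(1/\varepsilon)$ and $R=\lceil(K_0+1)/\varepsilon\rceil\ge2$.

Call $g$ *separated* if $\sum_bq_b\le K_0+1$ and, for some residue $i$ modulo $R$, all constraints have been removed either from the blocks $b\equiv i$ or from the blocks $b\not\equiv i$. The maximal runs of the other blocks are called *groups*. There are at most $2R$ systems of groups. Within a system, distinct groups have disjoint regions, and each group has at most $\ell^3$ cells.

*Step 1: brackets for separated vectors.* Call a group *heavy* if it contains block $0$, or if the probability that one of its constraints is violated exceeds $L^{-1/9}$. Call it *light* otherwise.

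The heavy groups contain at most $(1+(K_0+1)L^{1/9})\ell^3\le L^{1/8}$ cells. For each of these cells, choose a bracket from Lemma 7(i) with $\gamma=\varepsilon L^{-1/8}$. The sizes sum to at most $\varepsilon$. The number of possible choices of heavy cells and their brackets is at most

$$\big(1+m\exp(C\varepsilon^{-5}L^{5/8})\big)^{L^{1/8}}\le\exp(L^{7/8}). \tag{3.5}$$

For a cell in a light group let $p_\sigma=P(B_\sigma(g))$. Lemma 6, applied to each light group, gives $\sum p_\sigma\le K_1$, where the integer $K_1$ depends only on $\varepsilon$. Put $m_0=\lceil\delta L\ell\rceil\ge m$ and $n_\sigma=\lfloor m_0p_\sigma\rfloor+1$. Then

$$\max(p_\sigma,L^{-3})\le n_\sigma/m_0\le2L^{-1/9},\qquad\sum n_\sigma\le(K_1+1)m_0.$$

Choose a bracket from Lemma 7(ii) with $p=n_\sigma/m_0$ and $\gamma=\varepsilon/(K_1+1)$. Again the sizes sum to at most $\varepsilon$.

Set $n_\sigma=0$ for all other cells. There are at most $2^{(K_1+2)m_0}$ possible vectors $(n_\sigma)$. So the number of possible choices of light cells and their brackets is at most

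$$\big(2^{K_1+2}C_\gamma\big)^{m_0}=\exp(K_2m_0), \tag{3.6}$$

where $K_2$ depends on $\varepsilon$ but not on $\delta$.

Let $A_{\rm h}^\pm$ and $A_{\rm l}^\pm$ be the intersections of the events $(B_\sigma^\mp)^c$ over the heavy and the light cells, respectively. Then

$$A_{\rm h}^-\cap A_{\rm l}^-\subset A(g)\subset A_{\rm h}^+\cap A_{\rm l}^+,$$

and the outer probabilities differ by at most $2\varepsilon$.

*Step 2: concentration.* Fix either sign and omit it. Since $A_{\rm h}$ and $A_{\rm l}$ are independent,

$$\mathcal D(A_{\rm h}\cap A_{\rm l})=\int f(\xi_t)\,w(dt)+P(A_{\rm l})\,\mathcal D(A_{\rm h}),\qquad f=\mathbb I_{A_{\rm h}}\big(\mathbb I_{A_{\rm l}}-P(A_{\rm l})\big).$$

By Lemma 1 and (3.5), all the terms $|\mathcal D(A_{\rm h})|$ are at most $\varepsilon$, except with probability at most $4\exp(L^{7/8}-\varepsilon^2L/128)$.

To $f$ we apply Lemma 3 with $r=\lfloor\ell/2000\rfloor$. The $i$th family consists of the intervals of length $\lambda$ that make up the region of the $i$th light group. The event $B_i$ is the union of the relevant bracket events over that group. Since $P(B_\sigma^\pm)\le2n_\sigma/m_0$, we have

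$$p_i\le4\ell^3L^{-1/9}\le L^{-1/10},\qquad\sum_ip_i\le2(K_1+1).$$

As $e^{16r}\le L^{0.008}$, it follows that $\zeta=O(L^{-0.013})\le\varepsilon$. By Lemma 1, (3.5) and (3.6), all the integrals are at most $2\varepsilon$ in absolute value, except with probability at most

$$8R\exp\big(L^{7/8}+K_2m_0-\varepsilon^2L\ell/256000\big).$$

For sufficiently small $\delta=\delta(\varepsilon)$ this is at most $e^{-L}$. Outside the two exceptional events, (3.4) gives $|\mathcal D(A(g))|\le5\varepsilon$ for all separated $g$.

*Step 3: general vectors.* Suppose that $\sum_bq_b\le K_0+1$. Choose a residue $i$ with $\sum_{b\equiv i}q_b\le\varepsilon$. Write $A(g)=A_1\cap A_2$, where $A_2$ carries the constraints of the blocks $b\equiv i$ and $A_1$ carries the others. Both events come from separated vectors. Also $P(A_2^c)\le\varepsilon$ and $0\le\mathbb I_{A_1}-\mathbb I_{A(g)}\le\mathbb I_{A_2^c}$. Hence $|\mathcal D(A(g))|\le11\varepsilon$.

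If $\sum_bq_b>K_0+1$, remove the constraints block by block until the sum lies in $(K_0,K_0+1]$. The even blocks are independent, and so are the odd blocks. So the enlarged event has probability at most $e^{-K_0/2}=\varepsilon$. Now (3.4), with $A^-=\emptyset$, gives $|\mathcal D(A(g))|\le12\varepsilon$.

*Step 4: from $Y$ to $Z$.* Outside $\Xi$,

$$A(g-L^{-5})\subset\{Z_j\le g_j,\ j\in J\}\subset A(g+L^{-5}).$$

For each cell, $\max_{j\in\sigma}(Z_j-g_j)$ has density at most $1$. The outer probabilities therefore differ by at most $(4m+1)L^{-5}$. By Lemma 1, $|\mathcal D(\Xi)|\le\varepsilon$ except with probability at most $2\exp(-\varepsilon^2L/128)$. This gives the bound $14\varepsilon$. After decreasing $\delta$ if necessary, the exceptional probabilities sum to at most $e^{-\delta L}$. □

For the converse we find an orthant, depending on the path, which the process does not leave for a long time.

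**Lemma 9.** *Fix $\alpha\ge1$ and $\theta\in(0,1)$. Let $L$ be large, let $L\le m=m(J,L)\le L^2$, and let $I$ be a closed interval of length $\alpha L$. With probability at least $1-\theta$ there is a vector $\tau$ such that $\Gamma_j(t)\ge\tau_j$ for all $j\in J$ and $t\in I$, while*

$$H_J(\tau)\le\exp\Big(-\frac{c\,\theta m}{\alpha L\ell}\Big)+L^{-5}.$$

**Proof.** Retain one rank from each cell outside block $0$. This leaves at least $m/2$ ranks, all at least $L^{24}$. Define $u$ by $\Psi(u)=c_0\theta/(\alpha L\ell)$, where $c_0$ is a small absolute constant. Then $\ell\le u^2\le3\ell$.

Fix a retained rank $j$, and put $y=j-u\sqrt j$ and $\chi(t)=\xi_t((0,y))$. Then $\Gamma_j(t)<y$ if and only if $\chi(t)\ge j$. A point $(s,x)$ of $\Pi$ is counted by $\chi(t)$ for $\log s\le t<\log(y/x)$. Hence $\chi$ is a stationary $M/M/\infty$ queue with arrival rate $y$ and unit service rate.

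Started from $n$, its state at time $t$ is the sum of independent $\operatorname{Bin}(n,e^{-t})$ and $\operatorname{Poisson}(y(1-e^{-t}))$ variables. For $n=j$ and $t\le u^{-2}$, this sum has mean at least $j-\sqrt j/u$ and variance at most $2j/u^2$. So from any $n\ge j$, the state at such a time is at least $j-3\sqrt j/u$ with probability at least $1/2$.

Apply the strong Markov property at the first time in $I$ when $\chi\ge j$, and compute the expected time spent at or above $j-3\sqrt j/u$. With the Berry–Esseen theorem and (3.1), we obtain

$$\begin{aligned}P\Big(\max_{t\in I}\chi(t)\ge j\Big)&\le2u^2(\alpha L+1)\,P\big(\chi(0)\ge j-3\sqrt j/u\big)\\&\le C\alpha L\ell\,\big(\Psi(u-3/u)+L^{-12}\big)\le Cc_0\theta\le\theta/2.\end{aligned}$$

Let $J'$ be the set of retained ranks for which this event does not occur. By Markov's inequality, $|J'|\ge m/4$ with probability at least $1-\theta$. Put $\tau_j=j-u\sqrt j$ on $J'$ and $\tau_j=0$ elsewhere.

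It remains to bound $H_J(\tau)$ for each fixed value of $J'$. We apply Lemmas 4–6 to $J'$, whose cells are singletons. First,

$$H_J(\tau)\le P(Y_j\le u+L^{-5},\ j\in J')+L^{-5}.$$

In a block containing $n_b$ ranks of $J'$, one of these constraints is violated with probability at least $cn_b\Psi(u)$. Either the even or the odd blocks contain at least half of $J'$, and those blocks are independent. So the last probability is at most $\exp(-cm\Psi(u))$. □

Our last lemma transfers these estimates to the original sample.

**Lemma 10.** *Let $k=\max J\le n$ and $0<\eta\le1$. Then $|H_J(e^{\pm\eta}\tau)-H_J(\tau)|\le\eta\sqrt k$ for all $\tau$. Moreover, with probability at least $1-4/(n\eta^2)$,*

$$e^{-\eta}\Gamma_j(\log n+\eta)\le V_n^{(j)}\le e^{\eta}\Gamma_j(\log n-\eta),\qquad1\le j\le k. \tag{3.7}$$

**Proof.** The ratios $\Gamma_j/\Gamma_k$, $j\le k$, are jointly independent of $\Gamma_k$. The density of $\log\Gamma_k$ is at most $k^ke^{-k}/(k-1)!\le\sqrt k$. For $\tau\ne0$ the same bound therefore holds for the density of $\log\min_{j:\tau_j>0}(\Gamma_j/\tau_j)$. This proves the first assertion.

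By Chebyshev's inequality, $ne^{-\eta}<T_n\le ne^\eta$ with the stated probability. On this event (3.7) holds, because adding points can only decrease the $j$th lowest height. □

**Proof of Theorem 2.** Write $L=L_N$. Since $d_n/D_N\le1/(nL)$ for $n\le N$,

$$\frac1{D_N}\sum_{a\le n\le\min(b,N)}d_n\le\frac{a^{-1}+\log(b/a)}L,\qquad1\le a\le b. \tag{3.8}$$

Fix $\varepsilon\in(0,1)$ and a set $J$ with maximum $k$. Put $\eta=\varepsilon/\sqrt k$, and let $w$ give mass $d_n/D_N$ to $\log n$ for $ke^{\varepsilon L}<n\le N$. By (3.8), $w$ and its translates are $L$-spread, and

$$1-w(\mathbb R)\le D_k/D_N+2\varepsilon. \tag{3.9}$$

Let $\Theta$ be the $w$-mass of the indices $n$ for which (3.7) fails. Lemma 10 and Markov's inequality give

$$P(\Theta>\varepsilon)\le4\varepsilon^{-3}e^{-\varepsilon L}. \tag{3.10}$$

(i) When (3.7) holds,

$$\mathbb I\{\Gamma_j(\log n+\eta)\ge e^\eta\tau_j,\ j\in J\}\le\mathbb I\{V_n^{(j)}\ge\tau_j,\ j\in J\}\le\mathbb I\{\Gamma_j(\log n-\eta)\ge e^{-\eta}\tau_j,\ j\in J\}.$$

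Apply Lemma 8 to the translates of $w$ by $\pm\eta$, and use Lemma 10, (3.9) and (3.10). If $m(J,L)\le\delta L\ell$ and $L$ is large, we obtain

$$P\big(\Delta_N(J)>D_k/D_N+5\varepsilon\big)\le2e^{-\delta L_N}+4\varepsilon^{-3}e^{-\varepsilon L_N}. \tag{3.11}$$

Let $N_i$ be the largest element of $\{N:e^{i\varepsilon}\le D_N<e^{(i+1)\varepsilon}\}$, whenever this set is nonempty. For $N$ in the set, $1-D_N/D_{N_i}\le\varepsilon$, and hence

$$\Delta_N(J_N)\le\Delta_N(J_{N_i})\le\Delta_{N_i}(J_{N_i})+\varepsilon.$$

By (1.4), $L_{N_i}/\log i\to\infty$, so the bounds (3.11) are summable along $(N_i)$. The Borel–Cantelli lemma and (2.1) give $\limsup_N\Delta_N(J_N)\le6\varepsilon$ a.s. Let $\varepsilon\to0$ along a sequence.

(ii) Under (1.5), for $n\le N$,

$$\log\frac{D_N}{D_n}\ge\sum_{i=n+1}^N\frac{d_i}{D_i}\ge\frac1{KL}\log\frac N{2n}. \tag{3.12}$$

So the indices $n<Ne^{-\alpha L}$ have relative weight at most $2e^{-\alpha/K}$.

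Fix $\beta>0$, $\alpha\ge1$ and $\theta\in(0,1)$. Suppose that, along a subsequence, $J\subset J_N$ has exactly $\lceil\beta L\ell\rceil$ cells and that its maximum $k$ satisfies $D_k=o(D_N)$. Apply Lemma 9 to an interval of length $2\alpha L$ containing $[\log N-\alpha L-1,\log N+1]$.

For the resulting $\tau$, we have $V_n^{(j)}\ge e^{-\eta}\tau_j$ for all $j\in J$ whenever $Ne^{-\alpha L}\le n\le N$ and (3.7) holds. By (3.9), (3.10) and Lemma 10, with probability at least $1-\theta-o(1)$,

$$\Delta_N(J_N)\ge1-2e^{-\alpha/K}-e^{-c\theta\beta/\alpha}-5\varepsilon. \tag{3.13}$$

Now let $\Delta_N(J_N)\to0$ in probability. Letting $\tau_{k_N}\to\infty$, with the other levels equal to zero, shows that

$$\Delta_N(J_N)\ge\min(1,D_{k_N-1}/D_N), \tag{3.14}$$

where $D_0=0$. Hence $k_N\le N$ eventually. Since $d_{k_N}/D_N\le1/L$, also $D_{k_N}=o(D_N)$.

If the second part of (2.1) fails, then $m_N\ge\beta L\ell$ along a subsequence, for some $\beta>0$, and (3.13) applies. Take $\theta=1/2$, and take $\alpha$ so large that $1-e^{-c\theta\beta/\alpha}>2e^{-\alpha/K}$. For small $\varepsilon$ the right side of (3.13) is a positive constant, which is a contradiction.

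(iii) If $k_N>N$, then $\Delta_N(J_N)=1$ by (3.14). Otherwise fix $\beta$, and let $J$ consist of the lowest $\lceil\beta L\ell\rceil$ cells of $J_N$. Its maximum $k$ satisfies

$$\frac{\log(N/k)}L\ge\frac{m_N-\lceil\beta L\ell\rceil-1}{L\ell}\to\infty.$$

By (3.12), $D_k=o(D_N)$, so (3.13) applies. Take $\theta$ and $\varepsilon$ small, then $\alpha$ large, and finally $\beta$ large. □

**Proof of Theorem 1.** For every integer $i\ge\ell\log\ell$, the interval $[e^{i/\ell},e^{(i+1)/\ell})$ has length at least one and so contains an integer. Hence

$$m(\{1,\dots,k\},L)=\ell\log k+O(\ell\log\ell),$$

and $m_N/(L_N\log L_N)=\log k_N/L_N+o(1)$. If $\log k_N=o(L_N)$, then (3.8) with $a=1$ and $b=k_N$ gives $D_{k_N}=o(D_N)$. Now apply Theorem 2. □

**Proof of Corollary 1.** Here $m_N=s_N$ for large $N$. If $s_N=o(L_N\log L_N)$, then $k_N=N^{o(1)}$, and (3.12) gives $D_{k_N}=o(D_N)$. Apply Theorem 2. □

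**Proof of Corollary 2.** (i) Fix $\varepsilon<1/10$, and put $k=k_N$ and $\eta=2\varepsilon/\sqrt k$. Write $\Delta=\Delta_N(J_N)$ and $\Delta^*=\Delta_N^*(J_N)$. Let $\overline\Delta$ and $\overline\Delta^*$ be the same suprema, restricted to $\tau_j$, respectively $\tau(x_j)$, in $[2\varepsilon,k/(2\varepsilon)]$.

Raising all levels below $2\varepsilon$ to $2\varepsilon$ intersects an orthant with a restricted orthant of limiting probability at least $1-2\varepsilon$. If some levels exceed $k/(2\varepsilon)$, lowering them to this value then gives a larger, restricted orthant of limiting probability at most $2\varepsilon$. Therefore

$$\Delta\le2\overline\Delta+4\varepsilon,\qquad\Delta^*\le2\overline\Delta^*+4\varepsilon.$$

The function $\tau$ takes every value in $(0,\infty)$. If $n$ satisfies (2.2), then $n\ge k$, because $\tau^{(n)}\le n$. For such $n$, $j\le k$ and $\varepsilon\le\tau(x)\le k/\varepsilon$,

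$$V_n^{(j)}\ge e^\eta\tau(x)\ \Longrightarrow\ M_n^{(j)}\le a_nx+b_n\ \Longrightarrow\ V_n^{(j)}\ge e^{-\eta}\tau(x).$$

By Lemma 10, $\overline\Delta^*\le\Delta+2\varepsilon+o(1)$ and $\overline\Delta\le\Delta^*+2\varepsilon+o(1)$, where the $o(1)$ terms are deterministic. So $\Delta^*\to0$ a.s., or in probability, exactly when $\Delta$ does.

(ii) Put $\beta=1+1/(2\delta)$. The hypothesis gives (2.2) for all $n\ge C'k_N^\beta$, where $C'$ does not depend on $N$. If $\log k_N=o(L_N)$, the other indices have weight $o(D_N)$ by (3.8), and part (i) applies.

Conversely, assume (1.5) and let $\Delta_N^*(k_N)\to0$ in probability. As in (3.14), $D_{k_N}=o(D_N)$. By (3.8), the hypothesis of (i) then holds for $k'_N=\lfloor k_N^{1/\beta}\rfloor$. Since $\Delta_N^*(k'_N)\le\Delta_N^*(k_N)$, we get $\Delta_N(k'_N)\to0$ in probability. Theorem 1 gives $\log k'_N=o(L_N)$, and hence $\log k_N=o(L_N)$. □
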